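# A Random Walk Formula for the Noise Sensitivity of State and Parameter Estimation in Coupled Integrator Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Concurrent learning measures the quality of recorded data by the minimum eigenvalue $\underline c$ of a history stack. This paper determines how the sensitivity to measurement noise depends on $\underline c$ when only part of the state is measured. The plants consist of $q$ integrator chains with $n$ state blocks, ordered Lipschitz couplings, and unknown parameters in the last equation of each chain. For persistently informative data, a constant-gain observer with a purged history stack converges exponentially with noise gain $O(\underline c^{-\nu/2})$, where $1/\nu$ is the least probability that a controlled random walk on the Jacobian pattern reaches a sensor. For blocks of dimension at least two, no estimator has a better exponent in the worst case over plants with the given pattern and bounded inputs. For scalar blocks, $\nu$ determines the best trade-off that a quadratic Lyapunov function can certify. The largest value of $\nu$ is $n$ for one chain and of order $4^{n/5}$ for two, and its order of growth is found for every $q$.

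## I. Introduction

Concurrent learning identifies unknown parameters from a history stack of recorded data [2], [3]. The data are selected to maximize the minimum eigenvalue $\underline c$ of an information matrix. If the whole state is measured, the value of this eigenvalue is clear: noise of size $\bar v$ causes a parameter error of order at most $\bar v/\sqrt{\underline c}$.

If only an output is measured, the stack can be filled with state estimates and purged as they improve [4], [5]. Ogri, Bell, and Kamalapurkar [1] take this architecture beyond the Brunovsky form by using element-wise Jacobian bounds, and [6] treats one-sided Lipschitz plants with a fixed stack. The resulting ultimate bounds contain the errors of the recorded estimates, which are to be reduced by a faster observer. A faster observer also amplifies noise. It is therefore natural to ask how much accuracy a given value of $\underline c$ can guarantee, and how the answer depends on which Jacobian entries are allowed to be nonzero.

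For one chain of integrators, the trade-off between accuracy and noise is that of numerical differentiation, and it is well understood [7], [8]. High-gain observers have been combined with parameter estimators under persistent excitation [9], [10]. For several coupled chains, sufficient gain scalings are available under various structural conditions [11]–[14]. These are the closest earlier results, and they do not appear to determine the optimal dependence on noise for coupled chains.

This paper obtains the following results for the class of plants described in Section II.

1. If recent data remain informative at level $\underline c$, the architecture of [1] can be tuned to converge exponentially with noise gain $O(\underline c^{-\nu/2})$. The exponent $\nu$ is the reciprocal of a hitting probability (Theorem 1).
2. For every coupling pattern with blocks of dimension at least two, this exponent and the exponents of all the individual states are worst-case optimal among all estimators. The lower bound uses bounded inputs of unrestricted frequency (Theorem 2).
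3. For scalar blocks, $\nu$ is optimal among observers with a quadratic certificate (Theorem 3). Unrestricted estimators can do better in this case (Section VII).
4. For each fixed $q\ge2$, the largest $\nu$ is of order $\lambda_q^n$, with an explicit algebraic number $\lambda_q$ (Theorem 4).

The update law and the purging idea come from [1], [4]. The observer uses nested gains, as in recursive observer design [15], and the lower bounds use the classical idea of hiding a sinusoid in the noise. The new elements are the assignment of time scales by a random walk, its optimality, and its extremal growth.

Section II formulates the problem. Sections III and IV develop the two estimators, and Section V analyzes their interconnection. Section VI proves optimality, Section VII gives an example, and Section VIII concludes.

## II. Problem Formulation

Let $x=(x_1,\dots,x_n)$ with $x_k\in\mathbb R^d$. The nodes $1,\dots,n$ are partitioned into $q$ chains, each listed in increasing order. The first nodes of the chains are $1,\dots,q$ and are called *sensors*. The last nodes are called *tops* and form the set $\mathcal T$. The neighbors of $k$ in its chain are denoted by $k^-$ and $k^+$, with $k^+=\dagger$ if $k$ is a top. The plant is

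$$
\dot x_k=\begin{cases}x_{k^+}+f_k(x,u),&k\notin\mathcal T,\\ Y_k(x,u)\theta+f_k(x,u),&k\in\mathcal T,\end{cases}\qquad y=Cx+v, \tag{1}
$$

where $Cx=(x_1,\dots,x_q)$. The input $u$ is known, measurable, and takes values in a compact set. The noise $v$ is measurable and bounded. The unknown parameter lies in $\Theta=\{\theta\in\mathbb R^p:|\theta|\le\bar\theta\}$, where $\bar\theta>0$. The blocks $Y_k$ are stacked into a matrix $Y$.

**Assumption 1.** The functions $f$ and $Y$ are known and continuous. There are $\gamma>0$ and sets $\mathcal N_k\subset\{1,\dots,k-1\}$, $k>q$, such that

$$
|f_{k^-}(x,u)-f_{k^-}(x',u)|\le\gamma\sum_{j\in\mathcal N_k}|x_j-x_j'|.
$$

Moreover, $\|Y\|\le\gamma$, and the functions $Y$ and $f_k$, $k\in\mathcal T$, are $\gamma$-Lipschitz in $x$.

**Remark 1.** The ordering means that $x_k$ can be computed from $\dot x_{k^-}$ and earlier states. It covers the Brunovsky, block triangular, and cascade forms, and it allows the chains to be interlaced arbitrarily. The chains and the sets $\mathcal N_k$ together are called the *pattern*.

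Fix a window length $T>0$, a stack size $N$, and a maximal age $D\ge T$, and let

$$
\mathcal Y(t)=\int_{t-T}^tY(x(\tau),u(\tau))\,d\tau .
$$

**Assumption 2.** The history stack is piecewise constant in time. At time $t$ it contains at most $N$ windows $[t_i-T,t_i]\subset[\max\{0,t-D\},t]$. For a known $\underline c\in(0,1]$ and all $t\ge D$,

$$
\sum_i\mathcal Y(t_i)^{\mathsf T}\mathcal Y(t_i)\succeq\underline c\,I. \tag{2}
$$

This is a quantitative form of persistent informativity. Periodic purging enforces the age limit, and any selection rule that achieves (2) is allowed. The objective is to find the smallest gain from $v$ to the errors $\tilde x=x-\hat x$ and $\tilde\theta=\theta-\hat\theta$ as $\underline c\to0$.

**Definition 1.** A token moves on the nodes until it reaches a sensor or $\dagger$. At a node $k>q$, a player chooses one of two moves:

- a *step*, which goes to $k^-$ or $k^+$ with probability $1/2$ each;
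- a *jump* to a chosen node of $\mathcal N_k$.

Let $a_k$ be the least probability, over all strategies, of reaching a sensor from $k$. The *exponent* of the pattern is $\nu=1/\min_{1\le k\le n}a_k$.

From any node and under any strategy, a sensor is reached within $n$ moves with probability at least $2^{-n}$. Hence $a_k>0$, and the duration of the walk has finite mean. Conditioning on the first move gives the dynamic programming equation (cf. [16])

$$
a_k=\min\Big\{\tfrac12(a_{k^-}+a_{k^+}),\ \min_{j\in\mathcal N_k}a_j\Big\},\qquad k>q, \tag{3}
$$

with $a_1=\dots=a_q=1$ and $a_\dagger=0$.

**Lemma 1.** The exponent $\nu$ is the minimum of $\max_kr_k$ over all $r$ with $r_\dagger=0$, $r_1,\dots,r_n\ge1$, and

$$
2r_k\le r_{k^-}+r_{k^+},\qquad r_k\le r_j\quad(k>q,\ j\in\mathcal N_k). \tag{4}
$$

The minimum is attained by $r=\nu a$, which satisfies $r_k-r_{k^+}\ge1$ for all $k$.

*Proof.* Under (4), the value of $r$ at the token is a bounded submartingale for every strategy. Thus $1\le r_k\le a_k\max_jr_j$ for all $k$, and $\nu\le\max_jr_j$. By (3), $\nu a$ is feasible, and its maximum is $\nu$. The differences $r_k-r_{k^+}$ are nonincreasing along each chain and are at least one at its top. ∎

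Unless stated otherwise, $r=\nu a$ in what follows. The letter $K$ denotes positive constants that may change from line to line. They depend on the pattern, on $\gamma,\bar\theta,T,N,D$, and on fixed design constants, but not on $\underline c$ or on the tuning parameter $\varepsilon$ introduced below.

## III. State Estimator

This section assigns one time scale to each node. For $\varepsilon\in(0,1]$ and $M\ge2\sqrt n$, define

$$
\rho_k=\varepsilon^{r_k}M^{-b_k},\qquad b_k=3^{n-k+1},\qquad \rho_\dagger=1,\qquad g_k=M\rho_{k^+}/\rho_k .
$$

Since $b_j\ge2b_k+2$ for $j<k$, the inequalities in (4) give

$$
\rho_j\le\rho_k/M\quad(j\in\mathcal N_k),\qquad g_k\rho_{k^-}\le\rho_k/M \tag{5}
$$

for $k>q$. In addition, $\rho_1\le\rho_k\le\varepsilon/M$ and $g_k\ge M$ for all $k$.

Let $L_k=g_k$ for sensors and $L_k=g_kL_{k^-}$ otherwise, and let $s(k)$ be the sensor of the chain containing $k$. The observer is

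$$
\dot{\hat x}_k=\hat x_{k^+}+f_k(\hat x,u)+L_k\big(y_{s(k)}-\hat x_{s(k)}\big), \tag{6}
$$

where $\hat x_{k^+}$ is replaced by $Y_k(\hat x,u)\hat\theta$ at a top.

Fix a rate $\alpha>0$, and for a signal $h$ write

$$
\|h\|_t=\sup_{0\le\tau\le t}e^{-\alpha(t-\tau)}|h(\tau)| .
$$

Note that $e^{-\alpha(t-\tau)}\|h\|_\tau\le\|h\|_t$ for $\tau\le t$. The parameter error enters the observer error dynamics through $w=Y(x,u)\tilde\theta$.

**Lemma 2.** Let Assumption 1 hold and let $\hat\theta(t)\in\Theta$. If $M$ is large enough, independently of $\varepsilon$, then for every $k$,

$$
\|\tilde x_k\|_t\le\varepsilon^{r_k}\Big(\|w\|_t+K\varepsilon^{-\nu}\big(e^{-\alpha t}|\tilde x(0)|+\|v\|_t\big)\Big). \tag{7}
$$

*Proof.* Let $z_k=\tilde x_k/\rho_k$ for sensors, $z_k=(\tilde x_k-g_k\tilde x_{k^-})/\rho_k$ otherwise, and $Z=\max_k|z_k|$. Induction along each chain, using (5), gives

$$
|\tilde x_k|\le2\rho_kZ,\qquad|\tilde x_k-\rho_kz_k|\le2\rho_kZ/M .
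$$

In particular, $|\tilde x|\le\varepsilon Z$.

Write $\dot{\tilde x}_k=h_k-L_k(\tilde x_{s(k)}+v_{s(k)})$, where $h_k$ is the difference between the vector fields of the plant and of its copy. By Assumption 1 and (5), there is a constant $K_0$, depending only on $n,\gamma,\bar\theta$, such that

$$
|h_{k^-}-\rho_kz_k|\le K_0\rho_kZ/M\quad(k>q),\qquad|h_k|\le K_0\rho_{k^+}(Z+|w|)\quad(\text{all }k).
$$

For $k>q$ the injection terms cancel, and $\rho_k\dot z_k=h_k-g_kh_{k^-}$. For a sensor, $\rho_k\dot z_k=h_k-g_k(\rho_kz_k+v_k)$. Dividing by $g_k\rho_k=M\rho_{k^+}$ and taking $M\ge4\sqrt nK_0$ yields

$$
|g_k^{-1}\dot z_k+z_k|\le\frac{Z+|w|}{4\sqrt n}+\frac{|v|}{\rho_1}. \tag{8}
$$

Take also $M\ge2\alpha$, so that $g_k/(g_k-\alpha)\le2$. Variation of constants gives

$$
\|Z\|_t\le e^{-\alpha t}Z(0)+\tfrac12\big(\|Z\|_t+\|w\|_t\big)+2\|v\|_t/\rho_1 .
$$

By (5), $Z(0)\le2|\tilde x(0)|/\rho_1$. Since $\rho_1=\varepsilon^\nu M^{-b_1}$ and $2\rho_k\le\varepsilon^{r_k}$, (7) follows. ∎

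## IV. Parameter Estimator Design

As in [1], each window in the stack contributes the data

$$
\hat{\mathcal Y}_i=\int_{t_i-T}^{t_i}Y(\hat x,u)\,d\tau,\qquad 
\hat{\mathcal X}_i=\hat x_{\mathcal T}(t_i)-\hat x_{\mathcal T}(t_i-T)-\int_{t_i-T}^{t_i}f_{\mathcal T}(\hat x,u)\,d\tau,
$$

where the subscript $\mathcal T$ selects the tops. Integration of (1) shows that $\hat{\mathcal X}_i=\hat{\mathcal Y}_i\theta+\mathcal E_i$, with

$$
|\mathcal E_i|+\|\hat{\mathcal Y}_i-\mathcal Y(t_i)\|\le K\sup_{[t_i-T,t_i]}|\tilde x|. \tag{9}
$$

Fix $k_\theta,\kappa>0$ and $\beta>2\alpha$. Let $\sigma_i=(1+\kappa\|\hat{\mathcal Y}_i\|^2)^{-1}$ and

$$
\Psi=\sum_i\sigma_i\hat{\mathcal Y}_i^{\mathsf T}\hat{\mathcal Y}_i,\qquad
\phi=\sum_i\sigma_i\hat{\mathcal Y}_i^{\mathsf T}(\hat{\mathcal X}_i-\hat{\mathcal Y}_i\hat\theta).
$$

Starting from $\hat\theta(0)\in\Theta$ and $\Gamma(0)\succ0$, the update law is

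$$
\dot{\hat\theta}=k_\theta\Gamma\phi-\varpi\Gamma\hat\theta,\qquad\dot\Gamma=\beta\Gamma-k_\theta\Gamma\Psi\Gamma. \tag{10}
$$

Here $\varpi=\max\{0,k_\theta\hat\theta^{\mathsf T}\Gamma\phi/\hat\theta^{\mathsf T}\Gamma\hat\theta\}$ if $|\hat\theta|\ge\bar\theta$, and $\varpi=0$ otherwise. This projection keeps $\hat\theta$ in $\Theta$. Unlike in [1], $\Gamma$ is not frozen while the projection is active. Solutions are understood in the sense of Carathéodory.

**Lemma 3.** Under Assumptions 1 and 2, there is a constant $K_1$, independent of $\underline c$ and of the observer gains, such that

$$
\sqrt{\underline c}\,\|\tilde\theta\|_t\le K_1\big(e^{-\alpha t}|\tilde\theta(0)|+\|\tilde x\|_t\big). \tag{11}
$$

*Proof.* Let $V=\tilde\theta^{\mathsf T}\Gamma^{-1}\tilde\theta$. Since $\frac{d}{dt}\Gamma^{-1}=-\beta\Gamma^{-1}+k_\theta\Psi$ and $\varpi\tilde\theta^{\mathsf T}\hat\theta\le0$,

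$$
\dot V\le-\beta V-k_\theta\sum_i\sigma_i\big(|\hat{\mathcal Y}_i\tilde\theta|^2+2\mathcal E_i^{\mathsf T}\hat{\mathcal Y}_i\tilde\theta\big)\le-\beta V+k_\theta\sum_i|\mathcal E_i|^2 .
$$

By (9) and the age limit, the last term is at most $K\|\tilde x\|_t^2$. Since $\beta>2\alpha$,

$$
V(t)\le e^{-2\alpha t}V(0)+K\|\tilde x\|_t^2 .
$$

For $t\le D+1$, the bound $\Gamma^{-1}(t)\succeq e^{-\beta(D+1)}\Gamma^{-1}(0)$ gives $|\tilde\theta(t)|^2\le KV(t)$.

For $t>D+1$, $\Gamma^{-1}(t)\succeq k_\theta e^{-\beta}\int_{t-1}^t\Psi\,d\tau$. The weights $\sigma_i$ are bounded below, so some stack that is active during $[t-1,t]$ satisfies $\sum_i|\hat{\mathcal Y}_i\tilde\theta(t)|^2\le KV(t)$. Then (2), (9), and $|\tilde\theta|\le2\bar\theta$ give

$$
\underline c\,|\tilde\theta(t)|^2\le K\big(V(t)+\|\tilde x\|_t^2\big).
$$

Taking weighted suprema proves (11). ∎

**Remark 2.** The proof also applies if (2) is imposed on the computable matrices $\hat{\mathcal Y}_i$ instead of $\mathcal Y(t_i)$.

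## V. Stability Analysis

The following theorem combines the two estimates by a small-gain argument.

**Theorem 1.** Let Assumptions 1 and 2 hold. There are constants $c_0,K>0$, independent of $\underline c$, such that for $\varepsilon=c_0\sqrt{\underline c}$ every solution of (1), (6), and (10) satisfies

$$
|\tilde\theta(t)|\le K\underline c^{-\nu/2}E(t),\qquad|\tilde x_k(t)|\le K\underline c^{-\nu(1-a_k)/2}E(t), \tag{12}
$$

where $E(t)=e^{-\alpha t}(|\tilde x(0)|+|\tilde\theta(0)|)+\|v\|_t$. In particular, both errors converge exponentially to zero when $v=0$.

*Proof.* Since $r_k\ge1$ and $|w|\le\gamma|\tilde\theta|$, (7) gives

$$
\|\tilde x\|_t\le n\gamma\varepsilon\|\tilde\theta\|_t+K\varepsilon^{1-\nu}E(t).
$$

Let $c_0=\min\{1,1/(2n\gamma K_1)\}$ and substitute this bound into (11). The term containing $\|\tilde\theta\|_t$ is absorbed by the left side, and $\|\tilde\theta\|_t\le K\varepsilon^{-\nu}E(t)$ follows. Substitution into (7) gives $\|\tilde x_k\|_t\le K\varepsilon^{r_k-\nu}E(t)$. ∎

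## VI. Optimality Analysis

### A. Lower Bounds

To each pattern is associated a *test plant* with $p=1$, given by

$$
f_{k^-}=\sum_{j\in\mathcal N_k}U_{kj}x_j\quad(k>q),\qquad f_k=0,\quad Y_k=u_k\quad(k\in\mathcal T).
$$

Its inputs are matrices with $\|U_{kj}\|\le\gamma$ and vectors with $|u_k|\le\gamma/\sqrt q$. This plant is control-affine and satisfies Assumption 1. The next lemma converts an optimal strategy for the walk into a trajectory with a very small output. Let $\delta=\gamma/(2\sqrt q)$.

**Lemma 4.** There are constants $C_k>0$ such that, for each $\varepsilon>0$, there are complex exponentials $e_k(t)$ of constant modulus $C_k\varepsilon^{r_k}$ with the following properties:

1. $|\dot e_k|=\delta$ at every top.
2. For every $k>q$, either $\dot e_{k^-}=e_k$, or $|\dot e_{k^-}-e_k|\le\delta|e_{j(k)}|$ for some $j(k)\in\mathcal N_k$.

*Proof.* At each $k>q$, fix a move that attains the minimum in (3), and write $j(k)$ for the target if the move is a jump. Let $J_k$ be the expected number of jumps under this strategy, starting from $k$. Set

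$$
\eta_k=\delta\,\varepsilon^{r_k}(\delta/2)^{J_k},\qquad\eta_\dagger=\delta,\qquad\omega_k=\eta_{k^+}/\eta_k .
$$

At a step node, both $r$ and $J$ equal the averages of their two neighboring values, so $\omega_k=\omega_{k^-}$. At a jump node, $r_k=r_{j(k)}$ and $J_k=J_{j(k)}+1$, so $2\eta_k=\delta\eta_{j(k)}$.

Define $e_k=\eta_k\exp(\mathrm i\omega_kt)$ at sensors and jump nodes, and $e_k=\dot e_{k^-}$ at step nodes. By induction, $e_k$ has modulus $\eta_k$ and frequency $\omega_k$. Hence $|\dot e_k|=\eta_{k^+}$, which proves the first property. At a jump node, $|\dot e_{k^-}-e_k|\le2\eta_k=\delta|e_{j(k)}|$. ∎

**Theorem 2.** Consider the test plant of any pattern, with $d\ge2$. There is a constant $K$ such that, for every sufficiently small $\underline c$, some smooth admissible input has the following properties.

1. $|\mathcal Y(t)|^2\ge\underline c$ for all $t\ge T$, so every nonempty stack satisfies (2).
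2. For every $0<\bar v\le\underline c^{\nu/2}/K$, two bounded solutions $(x,\theta)$ and $(x',\theta')$, with noises bounded by $\bar v$, produce the same output and satisfy, for all $k$ and $t$,

$$
|\theta-\theta'|\ge\underline c^{-\nu/2}\bar v/K,\qquad|x_k(t)-x_k'(t)|\ge\underline c^{-\nu(1-a_k)/2}\bar v/K .
$$

Consequently, no estimator, causal or not, improves any of the exponents in (12).

*Proof.* Identify a coordinate plane of $\mathbb R^d$ with $\mathbb C$, and take $e$ from Lemma 4. Let $u_k=\dot e_k$ at the tops. At a jump node, let $U_{kj(k)}$ act on this plane as multiplication by $(\dot e_{k^-}-e_k)/e_{j(k)}$. Set all other entries of the input to zero. This input is admissible, and $x=\theta e$ solves (1) for every $\theta$.

By Lemma 1, some top $k_*$ has $r_{k_*}=1$. Its frequency $\omega$ is a constant multiple of $1/\varepsilon$, and

$$
|\mathcal Y(t)|\ge|e_{k_*}(t)-e_{k_*}(t-T)|=(2\delta/\omega)\,|\sin(\omega T/2)| .
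$$

Choose $\varepsilon$ so that $\omega$ is the largest odd multiple of $\pi/T$ not exceeding $2\delta/\sqrt{\underline c}$. Then the first property holds, and $\varepsilon$ is within a constant factor of $\sqrt{\underline c}$.

The sensors satisfy $|Ce|=\sqrt q\,\delta\varepsilon^\nu$. Take $\theta=-\theta'=\bar v/|Ce|$, which lies in $\Theta$ for the stated range of $\bar v$. With the noises $-\theta Ce$ and $-\theta'Ce$, both outputs vanish identically. The two solutions differ by $2\theta$ in the parameter and by $2\theta C_k\varepsilon^{r_k}$ in block $k$. Any estimate is at least half as far from one of them. ∎

**Remark 3.** In [1] the regressor depends only on the state. The test plant takes that form if the signals $u_k$ are generated by additional measured integrators. This changes neither $\nu$ nor the argument, although the inputs of those integrators grow as $\underline c\to0$.

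For scalar blocks, consider observers formed by a copy of the plant and arbitrary correction terms that vanish when $y=C\hat x$. They include (6) and the observer with four correction terms in [1]. Such an observer is said to have a *quadratic certificate* $(\varepsilon,G)$ if some $W=\tilde x^{\mathsf T}P\tilde x$, with constant $P\succ0$, satisfies

$$
\dot W\le-|\tilde x|^2+\varepsilon^2|w|^2+G^2|v|^2 \tag{13}
$$

for all states, estimates, admissible inputs and parameters, and noise values.

**Theorem 3.** For the test plant of any pattern with $d=1$, the infimum of $G$ over these observers and certificates lies between $\varepsilon^{1-\nu}/K$ and $K\varepsilon^{1-\nu}$ for all sufficiently small $\varepsilon$.

*Proof.* For the observer (6), let $W_0=\sum_kz_k^2/g_k$. By (8),

$$
\dot W_0\le-|z|^2+\sum_k|g_k^{-1}\dot z_k+z_k|^2\le-\tfrac12|z|^2+\tfrac12|w|^2+3n|v|^2/\rho_1^2 .
$$

Since $|\tilde x|\le\varepsilon|z|$, the function $W=2\varepsilon^2W_0$ proves the upper bound.

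For the lower bound, put $v=-C\tilde x$ in (13), so that all corrections vanish. Let $A$ be the shift along the chains, let $B$ insert $w$ at the tops, and define

$$
Q(e,w)=\varepsilon^2|w|^2+G^2|Ce|^2-|e|^2-2\operatorname{Re}\,e^*P(Ae+Bw).
$$

Maximizing over the inputs $U_{kj}$ and using homogeneity gives, for all real $(e,w)$,

$$
Q(e,w)\ge2\gamma\sum_{k>q}\sum_{j\in\mathcal N_k}|(Pe)_{k^-}|\,|e_j| .
$$

For complex $(e,w)$, apply this inequality to the real part of $\exp(\mathrm i\varphi)(e,w)$ and average over $\varphi$, in the spirit of [17]. The mean of $|\cos(\varphi+\varphi_1)\cos(\varphi+\varphi_2)|$ is at least $1/\pi$. Hence the inequality holds for complex vectors with $2\gamma$ replaced by $4\gamma/\pi$, which exceeds $2\delta$.

Now take $e$ from Lemma 4 with a parameter $\varepsilon'$, and let $w=\dot e_{\mathcal T}$. The second property in that lemma gives

$$
\frac{d}{dt}\,e^*Pe\le\varepsilon^2q\delta^2+G^2q\delta^2(\varepsilon')^{2\nu}-C_{k_*}^2(\varepsilon')^2 .
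$$

Since $e$ is bounded, the right side is nonnegative. The choice $\varepsilon'=2\sqrt q\,\delta\varepsilon/C_{k_*}$ proves the lower bound. ∎

### B. Growth of the Exponent

Let $\nu(n,q)$ be the largest exponent of a pattern with $n$ nodes and $q$ chains. For $q=1$, the vector $r_k=n+1-k$ satisfies (4), and the strategy that always steps reaches the sensor from the top with probability $1/n$. Thus every single chain has $\nu=n$. A second chain changes the growth from linear to exponential.

**Theorem 4.** Let $\lambda_2=4^{1/5}$. For $q\ge3$, let $\lambda_q=\mu^{1/3}$, where $\mu\in(2,3)$ solves

$$
2(\mu^{-1}+\dots+\mu^{1-q})=1 .
$$

For each $q\ge2$ there is a constant $K_q$ such that

$$
\lambda_q^n/K_q\le\nu(n,q)\le K_q\lambda_q^n\qquad(n\ge q).
$$

In particular, $\lambda_3=(1+\sqrt3)^{1/3}$, and $\lambda_q$ increases to $3^{1/3}$.

*Proof.* Write $\lambda=\lambda_q$. Enlarging the sets $\mathcal N_k$ cannot decrease $\nu$, so let $\mathcal N_k=\{1,\dots,k-1\}$.

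*Lower bound.* Let $\ell=\mu=4$ if $q=2$, and let $\ell=2$ otherwise. In both cases $\mu=\lambda^{\ell+1}$ and $\ell(\mu^{-1}+\dots+\mu^{1-q})=1$.

Starting from node $n$ and moving downward, form $m=\lfloor(n-q)/(\ell+1)\rfloor$ groups of $\ell+1$ consecutive nodes. It suffices to treat $m\ge1$. Assign the groups to the chains cyclically, and assign leftover nodes arbitrarily. The lowest node of each group jumps to the highest node of the next group, or to a sensor in the case of group $m$. All other nodes step.

Let $R_0=1$ and $R_i=R_{i-1}+\ell S_i$, where $S_i=R_{i-1}$ for $i\le q$ and $S_i=R_{i-1}-R_{i-q}$ for $i>q$. Give the nodes of group $i$, from highest to lowest, the values

$$
R_{i-1},\quad R_{i-1}+S_i,\quad\dots,\quad R_i .
$$

Give the sensors the value $R_m$ and $\dagger$ the value zero. Starting from $n$, the value at the token is a martingale, so $a_n\le1/R_m$. For $i>q$,

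$$
S_i=\ell(S_{i-1}+\dots+S_{i-q+1}).
$$

Induction gives $S_i\ge\mu^{i-q}$, and hence $\nu\ge R_m\ge\mu^{m-q}$.

*Upper bound.* Fix any partition into chains. A feasible vector $r$ for Lemma 1 is constructed by processing the nodes in the order $n,n-1,\dots,1$. Each chain has a *height*, initially zero, and an *increment*, initially one. The *level* is the largest height.

To process $k$, raise the height of its chain by its increment, provided that this reaches at least the level. This is called an *advance*. Otherwise, raise the height to the level and make this larger rise the new increment. This is called a *catch-up*. In either case, let $r_k$ be the new height.

The resulting vector is at least one, nonincreasing in $k$, and convex along each chain, so it is feasible. Let $S$ be the largest current increment. The level rises only at advances, and by at most $S$. By summing a geometric series, it suffices to show that $S\le K_q\lambda^t$ after $t$ nodes have been processed.

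Call the distances from the level to the $q-1$ lowest heights the *gaps*. An advance increases each entry of the sorted list of gaps by at most $S$. A catch-up replaces a positive gap $\Delta$ by zero and replaces $S$ by $\max\{S,\Delta\}$. At the start and after each catch-up, one gap is zero. Replace that zero by $S$ and sort, obtaining $\xi_1\ge\dots\ge\xi_{q-1}$. Put $\xi_q=0$.

Suppose that $\ell$ advances precede the next catch-up, which produces the list $\xi'$. If $\ell=0$, then $\xi'\le\xi$ componentwise. If $\ell\ge1$, choose $i$ with $\xi_i=S$. Then $\xi_j'\le\xi_j+\ell\xi_i$ for $j<i$, and $\xi_j'\le\xi_{j+1}+\ell\xi_i$ for $j\ge i$. In both cases,

$$
\xi_j'\le(\Lambda_\ell\xi)_j:=\ell\xi_1+\xi_{j+1}.
$$

The maps $\Lambda_\ell$ are monotone. It remains to show that, for all integers $\ell_1,\dots,\ell_m\ge1$,

$$
(\Lambda_{\ell_m}\cdots\Lambda_{\ell_1}\mathbf 1)_1\le K_q\lambda^{\sum_i(\ell_i+1)}. \tag{14}
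$$

For $q=2$, this follows from $\ell\le4^{(\ell+1)/5}$, which holds for all positive integers $\ell$.

For $q\ge3$, let $\Phi(\xi)=\sum_{j<q}\mu^{1-j}\xi_j$ and $\zeta=\xi_1/\Phi(\xi)$. Every iterate in (14) satisfies $\xi_1/2\le\xi_j\le\xi_1$ for $j<q$. Since $\sum_{j<q}\mu^{1-j}=\mu/2$, it follows that $2/\mu\le\zeta\le4/(\mu+2)$. A direct calculation gives

$$
H_\ell:=\frac{\Phi(\Lambda_\ell\xi)}{\lambda^{\ell+1}\Phi(\xi)}=\lambda^{2-\ell}\Big(1+\frac{(\ell-2)\zeta}{2}\Big).
$$

Thus $H_1\le\lambda(1-1/\mu)<1$ and $H_2=1$. Since $\lambda>4/3$, $H_\ell$ is decreasing for $\ell\ge3$.

If $q\ge4$, then $\mu>2.9$ and $\lambda>1.426$. Hence $H_3\le(1+2/4.9)/1.426<1$, and (14) follows.

If $q=3$, then $\mu=1+\sqrt3$ and $1.3979<\lambda<1.398$. The bounds on $\zeta$ give $H_3\le1.018$, and $H_\ell\le0.945$ for $\ell\notin\{2,3\}$. The ratio $\chi=\xi_2/\xi_1$ evolves according to $\chi\mapsto\ell/(\ell+\chi)$. Three consecutive maps with $\ell\in\{2,3\}$ therefore give, in turn,

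$$
\chi\ge2/3,\qquad\chi\le9/11,\qquad\chi\ge22/31 .
$$

After them, $\zeta<0.794$ and $H_3<1$. Apart from the first three factors, every factor larger than one therefore occurs within three places after a factor that is at most $0.945$. Since $0.945\cdot1.018^3<1$, the product of all factors is at most $1.018^3$. This proves (14). ∎

## VII. Example

### A. Two Coupled Chains

Consider the chains $(1,3,4)$ and $(2,5,6)$, with $\mathcal N_5=\{4\}$ and all other sets empty. Outside the equations of the tops, the only coupling is

$$
\dot x_2=x_5+f_2(x_4,u).
$$

Equation (3) gives $a=(1,1,\frac23,\frac13,\frac13,\frac16)$, so $\nu=6$. Without the coupling, $\nu=3$. For $d\ge2$, this one Jacobian block therefore changes the optimal worst-case noise gain from order $\underline c^{-3/2}$ to order $\underline c^{-3}$.

Interlacing has a much larger effect. With two chains and $22$ nodes, the construction in Theorem 4 gives $\nu\ge R_4=425$.

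### B. Results and Discussion

The same example shows that Theorem 2 cannot be extended to $d=1$. Let $e$ be the difference of two solutions that are consistent with the same data on an interval $[t-D,t]$, one of which satisfies (2). On that interval, let $R=\sup|e|+|\theta-\theta'|$. Then $|e_1|,|e_2|\le2\bar v$ and $|\dot e|\le KR$.

Let $h>0$ be small. Since $e_4=\ddot e_1$ is scalar, the mean value theorem gives a point with $|e_4|\le K\bar v/h^2$ in every subinterval of length $h$. Integrating $\dot e_2$ over an adjacent interval of length $h^2$ gives a point with $|e_5|\le K(\bar v/h^2+Rh^2)$. Two such points, at a distance of order $h$, give a point with $|e_6|\le K(\bar v/h^3+Rh)$. Similarly, $|e_3|\le K\bar v/h$ somewhere in every subinterval of length $h$. Together with $|\dot e|\le KR$, these bounds imply

$$
\sup|e|\le K(\bar v/h^3+Rh).
$$

Integrating the equations of the tops and using (2) gives $\sqrt{\underline c}\,R\le K\sup|e|$. If $h$ is a small multiple of $\sqrt{\underline c}$, it follows that $R\le K\underline c^{-2}\bar v$.

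Any estimator that returns a parameter consistent with the data and the noise bound therefore has gain $O(\underline c^{-2})$. It benefits from the instants at which the scalar coupling error nearly vanishes. A rotating planar error has no such instants, and by Theorem 3 a quadratic certificate cannot exploit them.

## VIII. Conclusion

For coupled integrator chains satisfying Assumption 1, persistently informative data with minimum eigenvalue $\underline c$ yield a noise gain $O(\underline c^{-\nu/2})$, where $\nu$ is determined by a controlled random walk on the Jacobian pattern. A constant-gain observer with a purged history stack attains this bound. The exponent is worst-case optimal among all estimators for blocks of dimension at least two, and it governs the best quadratic certificate for scalar blocks. It can grow exponentially with the number of states as soon as there are two chains.

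The optimal exponent for unrestricted estimators with scalar blocks remains open, as do the cases of band-limited inputs and of parameters that enter below the tops.
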